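# Optimal Thompson Sampling strategies for bandits with private risk preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-armed bandit shared by users whose attitudes to risk differ and are never disclosed. The learner publishes one reward distribution per arm, and the current user picks the one she prefers. We show that a rank-shifted version of the Dirichlet re-weighting of Baudry et al. (2021) gives every group of users the guarantee it would get from an asymptotically optimal algorithm of its own. The underlying bound is finite-time. It holds for all real reward distributions and all criteria that respect stochastic dominance, even if an adaptive adversary chooses the criteria. For a finite population of types, a variant attains the exact regret constant of a planner who observes the criteria and dictates the choices. Randomization is necessary: deterministic strategies lose an unbounded factor, already for mixtures of CVaRs. The proofs rest on a Kullback–Leibler version of the Dvoretzky–Kiefer–Wolfowitz inequality.

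## 1 Introduction

Risk-aware bandits replace the expected reward by another criterion. Examples are the mean-variance (Sani et al., 2012) and the *Conditional Value at Risk* (Galichet et al., 2013),

$$\mathrm{CVaR}_\alpha(\nu)=\sup_{y\in\mathbb R}\Big\{y-\tfrac1\alpha\,\mathbb E_{X\sim\nu}[(y-X)^+]\Big\},\qquad \alpha\in(0,1].\tag{1}$$

Baudry et al. (2021) showed that a Thompson Sampling (TS) strategy, B-CVTS, is asymptotically optimal for bounded rewards and a given $\alpha$. Their motivation is advice to farmers whose tolerance for a bad harvest varies, and in their crop simulator the best planting date changes with $\alpha$. Their theory, however, has one criterion, which the learner knows. An advisory service faces many people, wants to pool their data, and cannot expect each of them to state a functional. We ask what it costs to explore without knowing what the users want.

Let $\mathcal X$ be an interval with a known largest element $B$. We allow $B=+\infty$, so no bound on the rewards is required. Let $\mathcal P$ be the set of distributions on $\mathcal X$, identified with their cdfs. Write $G\succeq F$ if $G(z)\le F(z)$ for all $z<B$. A *criterion* is a map $\rho:\mathcal P\to[-\infty,\infty]$ such that $G\succeq F$ implies $\rho(G)\ge\rho(F)$.

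The arms have unknown distributions $\nu_1,\dots,\nu_K\in\mathcal P$. Round $t$ runs as follows.

1. A user arrives with a criterion $\rho_t$. It may depend on the $\nu_k$ and on the whole past, but not on the learner's random draws in round $t$.
2. The learner, who never sees $\rho_t$, publishes *forecasts* $G_{1,t},\dots,G_{K,t}$.
3. The user chooses $A_t=\operatorname{argmax}_k\rho_t(G_{k,t})$, with ties going to the smallest index.
4. The learner observes $A_t$ and a reward drawn from $\nu_{A_t}$.

We call such a learner a *forecaster*. Let $N_k(t)$ be the number of choices of arm $k$ up to round $t$, and let $c_t^\star=\max_k\rho_t(\nu_k)$. For real-valued criteria the regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(c^\star_t-\rho_t(\nu_{A_t})\big).$$

**Related work.** B-CVTS builds on the Non-Parametric TS (NPTS) of Riou and Honda (2020). Chang and Tan (2022) extend the multinomial analysis to a class of continuous criteria. Chang (2026) states asymptotic optimality for continuous criteria and rewards with bounded density. Wang et al. (2023) determine the minimax rate for the CVaR up to logarithms. All these results concern a single, known criterion.

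A second line of work evaluates the criterion at an optimistic cdf. CVaR-UCB (Tamkin et al., 2019) builds it from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Guo et al. (2019, 2021) shift the empirical cdf by a variance-dependent amount and bound the Hellinger cost of the shift, and Hu and Ghuge (2026) use this shift online. We borrow this idea. These constructions are deterministic and do not give the Burnetas–Katehakis constant.

Heterogeneous users appear in incentivized exploration (Frazier et al., 2014; Chen et al., 2018), where payments induce exploration. Baek and Farias (2021) observe, for known groups, that regret-optimal policies put exploration on the group with the smallest gap. Forecasting for unknown utilities is studied under full information by Kleinberg et al. (2023). Babaioff et al. (2015) separate randomized from deterministic bandit algorithms under a different constraint, truthfulness.

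**Remark 1.** Users are assumed to take the forecasts at face value. One can think of the criterion as staying on the user's device, which computes the argmax. We make no claim of incentive compatibility.

**Contributions.** Theorem 1 is a lower bound for a planner who sees every criterion. Section 2 introduces two forecasters, S-NPTS and A-NPTS, and we prove the following.

- S-NPTS satisfies a finite-time bound with the optimal leading constant, simultaneously for all groups of users (Theorem 2). The bound uses no continuity, density or moment assumption.
- A-NPTS matches the planner's lower bound on the total regret (Theorem 3). To first order, private preferences therefore cost nothing.
- Deterministic forecasters are worse by an unbounded factor, and the remainder term of Theorem 2 has the right order (Theorem 4).

Baudry et al. name the lack of a Kullback–Leibler analogue of DKW as an obstacle to tight analyses. Theorem 5 provides one, and it is our main tool.

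## 2 Thompson Sampling Algorithms

**Notations.** For $p\in[0,1]$ and $\eta\ge0$ let

$$\varphi(p)=\arcsin\sqrt p,\qquad s_\eta(p)=\sin^2\big((\varphi(p)-\eta)^+\big),\qquad \eta_n=\sqrt{5\log(n+1)/n}.$$

The map $s_\eta$ lowers a probability by $\eta$ on the variance-stabilizing scale.

**S-NPTS.** B-CVTS gives uniform Dirichlet weights to the $n$ observations of an arm and to $B$. This step does not involve $\alpha$. Shifted NPTS draws the same weights, but moves each one to an observation of higher rank.

> **Algorithm 1: S-NPTS.** *Input:* $B$.
>
> In each round, independently for each arm:
>
> 1. If the arm has no observation, publish $\delta_B$. Otherwise let $\hat F$ be the empirical cdf of its $n$ observations.
> 2. For $j=1,\dots,n+1$, let $y_j$ be the smallest observation $x$ with $n\,s_{3\eta_n}(\hat F(x))\ge j$, or $B$ if there is none.
> 3. Draw $w\sim\mathrm{Dir}(1,\dots,1)$ in dimension $n+1$, and publish $G=\sum_jw_j\delta_{y_j}$.

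**A-NPTS.** Under S-NPTS, an arm is mostly explored by the users for whom it is hardest to rule out. They need not be the users who lose least by trying it. Auction NPTS uses S-NPTS only to detect that more samples are needed. It then obtains them by making the arm gradually more attractive. It is designed for $\mathcal X=[0,1]$ and for criteria defined on all bounded distributions.

> **Algorithm 2: A-NPTS.** *Input:* horizon $T$. Set $b=\lceil\sqrt{\log T}\rceil$ and $L=\lceil\log^2T\rceil$.
>
> 1. Collect $b$ samples of each arm, by publishing $\delta_1$ for it and $\delta_0$ for the others.
> 2. Run S-NPTS on all the data. Whenever one of its rounds ends with the choice of an arm $k$ and $N_k\le L$, *buy* $b$ samples of arm $k$ before resuming.
>
> To buy one sample, run rounds $i=1,2,\dots$ until arm $k$ is chosen. In the $i$-th, publish the empirical distributions, with that of arm $k$ translated by $i/b$.

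## 3 Regret Analysis

### 3.1 Asymptotic Optimality with several criteria

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le\min(2,\mathrm{KL})$.

**Definition 1.** For a criterion $\rho$, a distribution $\nu$ and a level $c$, with infima taken over $\mathcal P$, let

$$\begin{aligned}
\mathcal K^\rho_{\inf}(\nu,c)&=\inf\{\mathrm{KL}(\nu,G):\rho(G)>c\},\\
\mathcal K^\rho_\varepsilon(\nu,c)&=\inf\{\mathrm{KL}(\nu',G):H(\nu,\nu')\le\varepsilon,\ \rho(G)\ge c\},\\
h^\rho(\nu,c)&=\inf\{H(\nu,G):\rho(G)\ge c\}.
\end{aligned}$$

Let $M_T(h)$ be the number of rounds $t\le T$ with $h^{\rho_t}(\nu_{A_t},c_t^\star)\ge h$.

Thus $M_T(h)$ counts the mistakes whose *Hellinger gap* is at least $h$. This notion depends only on the users' preference orders. Exact constants require some regularity.

**Definition 2.** Let $\mathcal X=[0,1]$. A criterion defined on all bounded distributions is *regular* if:

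1. $\rho(\delta_0)=0$, and translating a distribution by $x$ adds $x$ to $\rho$;
2. $\rho$ is weakly continuous on $\mathcal P$;
3. $\rho((1-r)G+r\delta_1)>\rho(G)$ for all $r\in(0,1)$, whenever $G\in\mathcal P$ has mass below $\rho(G)$.

A *population* is a sequence of i.i.d. criteria whose law is supported on a finite set $\Theta$ of regular criteria, each with positive probability.

Every mixture $\int\mathrm{CVaR}_\alpha\,\mu(d\alpha)$ is regular. For a regular criterion and a suboptimal arm, $\mathcal K_\varepsilon^\rho\to\mathcal K^\rho_{\inf}>0$ as $\varepsilon\to0$. Both facts are in Lemma 3 (Appendix D).

Write $c^\star_\rho=\max_k\rho(\nu_k)$ and $\Delta_k^\rho=c_\rho^\star-\rho(\nu_k)$. For a population, set

$$\Delta_k=\min_{\rho\in\Theta}\Delta_k^\rho,\qquad\mathcal K_k=\min_{\rho\in\Theta}\mathcal K^\rho_{\inf}(\nu_k,c^\star_\rho),\qquad C^\star=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_k}.$$

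The two minima may be attained by different types. A *planner* knows the population and $T$, observes $\rho_t$, and chooses $A_t$ itself.

**Theorem 1 (Regret Lower Bound).** Fix a population. Suppose a planner has $\mathcal R(T)=o(T^\beta)$ for all $\beta>0$ on every model in $\mathcal P^K$. Then, on every model and for every $k$ with $\Delta_k>0$,

$$\liminf_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\ge\frac1{\mathcal K_k}.$$

Hence $\liminf_T\mathcal R(T)/\log T\ge C^\star$.

The proof is the usual change of distribution (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

### 3.2 Regret Guarantees for S-NPTS and A-NPTS

A *group* is a random set $S$ of rounds such that membership of $t$ is decided before the learner's draws in round $t$. The letters $C$ and $c$ in bounds denote positive universal constants.

**Theorem 2 (Finite-time guarantee for S-NPTS).** Consider any arms in $\mathcal P$ and any sequence of criteria. Under S-NPTS there is a random set of rounds $P$, with $\mathbb E|P|\le K$ over the infinite horizon, that has the following property.

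Let $k$ be an arm, $\varepsilon\in(0,1]$ and $\kappa>0$. Let $S$ be a group of at most $m$ rounds with $\mathcal K_\varepsilon^{\rho_t}(\nu_k,c_t^\star)\ge\kappa$ for all $t\in S$. Then

$$\mathbb E\,\#\{t\in S\setminus P:A_t=k\}\le\frac{\log m}{\kappa}+C\,\frac{\log^2(2/\varepsilon)}{\varepsilon^2}.$$

The logarithm is that of the group's own size. The number of other users, their preferences and the order of arrival play no role.

**Corollary 1.** S-NPTS has the following guarantees.

(i) For all arms, all criteria and all $h\in(0,1]$,

$$\mathbb E M_T(h)\le CK\,\frac{\log T+\log^2(2/h)}{h^2}.\tag{2}$$

(ii) If at most $m$ users have a given regular criterion $\rho$, their total regret is at most

$$\sum_{k:\Delta_k^\rho>0}\frac{\Delta_k^\rho\log m}{\mathcal K^\rho_{\inf}(\nu_k,c_\rho^\star)}+o(\log m),$$

uniformly over the other users.

(iii) For a population and an arm with $\Delta_k>0$, $\mathbb E N_k(T)/\log T\to1/\mathcal K_k$.

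*Proof.* For (i), apply Theorem 2 to each arm $k$ with $S=\{t\le T:h^{\rho_t}(\nu_k,c^\star_t)\ge h\}$ and $\varepsilon=h/2$. The triangle inequality and $\mathrm{KL}\ge H^2$ allow $\kappa=h^2/4$. For (ii) and the upper bound in (iii), let $m\to\infty$ and then $\varepsilon\to0$. By (ii), Theorem 1 applies and gives the lower bound in (iii). ∎

**Theorem 3 (Asymptotic Optimality of A-NPTS).** For every population and all arms on $[0,1]$, A-NPTS satisfies

$$\mathcal R(T)\le C^\star\log T+o(\log T).$$

The proofs are in Appendices B and C. As in Baudry et al., the choices of an arm are split into two terms. The *pre-convergence* term counts the rounds in

$$P=\{t:\rho_t(G_{A_t,t})<c_t^\star\}.\tag{3}$$

The *post-convergence* term counts the remaining choices, in which the arm's forecast reaches $c_t^\star$.

### 3.3 The need for randomization

A forecaster is *deterministic* if its forecasts are functions of $T$ and of the past choices and rewards. Let $\overline M_T(h)$ be the supremum of $\mathbb E M_T(h)$ over two-armed models on $[0,1]$ and over sequences of users whose criteria are finite mixtures of CVaRs.

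**Theorem 4.** For arbitrarily small $h>0$, there are a two-armed model on $[0,1]$ and a finite mixture of CVaRs $\rho_0$, for which arm 2 has Hellinger gap at least $h$, such that the following holds for all $T\ge h^{-3}$.

(a) Suppose a deterministic forecaster has $\overline M_T(h^{2/3})\le\sqrt T$. Then on this model, when all users have criterion $\rho_0$,

$$\mathbb E N_2(T)\ge c\,\frac{\log T\cdot\log(1/h)}{h^2}.$$

(b) Suppose a possibly randomized forecaster has $\overline M_T(h^{2/3})\le h^{-3/2}$. Then on this model, for some population,

$$\mathbb E M_T(h)\ge c\,\frac{\log^2(1/h)}{h^2}.$$

On the instance of (a), S-NPTS has $\mathbb E N_2(T)\le(1+o(1))\log T/h^2$. So a deterministic forecaster either makes polynomially many mistakes on some sequence of users, or loses a factor of order $\log(1/h)$ in the leading constant. The order in (a) is attained by an optimistic cdf (Remark 2, Appendix D).

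Part (b), with $T=\lceil h^{-3}\rceil$, shows that no forecaster satisfies (2) with $\log^2(2/h)$ replaced by a term of smaller order.

### 3.4 Technical challenges and tools

The analysis of B-CVTS writes $\{\mathrm{CVaR}_\alpha\ge c\}$ as a union of half-spaces, and discretizes the rewards. Neither step is available here. The set $\{\rho_t\ge c\}$ is an arbitrary upper set that may depend on the data, and no modulus of continuity controls a discretization. We use the following inequality instead.

Let $\mathcal U$ be the uniform law on $[0,1]$. For $0<u_1<\dots<u_n<1$, define

$$\Lambda_\eta(u)=\inf\{n\,\mathrm{KL}(F,\mathcal U):F(u_i)\ge s_\eta(i/n)\text{ for all }i\}.$$

**Theorem 5 (A Kullback–Leibler DKW inequality).** Let $U$ be the order statistics of $n$ uniform variables. If $\omega=ne^{-n\eta^2}<1$, then for all $x\ge0$,

$$\mathbb P\big(\Lambda_{2\eta}(U)>x\big)\le e\sqrt n\,\exp\big(-(1-\omega)(x+n\eta^2)\big).$$

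At $x=0$ this says that the true cdf lies in a one-sided band around the empirical one. For $x>0$ it says that the KL distance from the band to the truth has the exponential tail predicted by Sanov's theorem, with no dimension term.

Classical finite-sample forms of Sanov's theorem require a convex set (Csiszár, 1984) or pay for the size of the alphabet. Enlarging the empirical measure to a ball goes back, asymptotically, to Zeitouni and Gutman (1991). Our proof conditions on the rare event, as in Marton (1986), and computes the entropy through the point-process likelihood formula (Jacod, 1975).

**Boundary crossing probabilities.** Let $G$ be the S-NPTS forecast built from $n$ samples of $\nu$, and let $\mathbb P_w$ denote probability over the weights. Applying Theorem 5 to the weights gives an upper bound. Applying it to the data gives a lower bound.

**Lemma 1 (Upper Bound).** Let $n\ge1$ and $\varepsilon_n=23\log(n+1)/\sqrt n$. There is an event $\mathcal E_n$ on the samples, of probability at least $1-(n+1)^{-4}$, on which every criterion $\rho$ and every level $c$ satisfy

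$$\mathbb P_w(\rho(G)\ge c)\le\exp\big(-(n-1)\,\mathcal K^\rho_{\varepsilon_n}(\nu,c)\big).$$

**Lemma 2 (Lower Bound).** For every $\nu$, the probabilities $p_n=\mathbb P_w(G\succeq\nu)$ satisfy

$$\sum_{n\ge0}\mathbb E\Big[\frac1{p_n}-1\Big]\le1.$$

No criterion appears in Lemma 2. This is why one exceptional set $P$ serves all users.

## 4 Examples

### 4.1 Personalized CVaR levels

Let the rewards lie in $[0,1]$, and let each user have her own mixture of CVaRs with levels at least $\alpha$. We have

$$\mathrm{CVaR}_\alpha(F)=\int_0^1\big(1-F(z)/\alpha\big)^+dz.\tag{4}$$

Moreover $|\sqrt{F(z)}-\sqrt{G(z)}|\le H(F,G)$, and $u\mapsto\min(u^2,1)$ is 2-Lipschitz. So all these criteria are $2/\sqrt\alpha$-Lipschitz for $H$, and

$$\mathcal R(T)\le\frac2{\sqrt\alpha}\int_0^{\sqrt2}\mathbb E M_T(h)\,dh\le C\log T\sqrt{KT/\alpha}\qquad(T\ge2).$$

The last step uses $M_T\le T$ below $h=\log T\sqrt{K/T}$, and (2) above it. This is within a factor $\log T$ of the minimax lower bound of Wang et al. (2023) for one known level.

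### 4.2 Who explores

Let $\nu_1=\frac12\delta_d+\frac12\delta_{1/2-d}$ with $0<d<1/4$, and let $\nu_2=\delta_0$. Take two types.

- The mean has gap $1/4$ and $\mathcal K_{\inf}=\log(4/3)$.
- $\mathrm{CVaR}_{1/2}$ has gap $d$ and $\mathcal K_{\inf}\ge\log2$.

By Corollary 1, under S-NPTS the risk-neutral users choose arm 2 at least $(1/\log(4/3)-1/\log2-o(1))\log T$ times in expectation. The regret is therefore eventually above $\frac12\log T$. A-NPTS has constant $C^\star=d/\log(4/3)$, which is arbitrarily smaller.

The two algorithms thus serve different aims. S-NPTS guarantees each type its stand-alone optimum, while A-NPTS minimizes the sum.

**Perspectives.** The numerical constants were chosen for short proofs, and we report no experiments. Theorem 3 needs a finite population and a known horizon, and the exact constant for a continuum of types remains open. Theorem 4(a) uses users who adapt to the public history. Vector-valued rewards would need a new version of Theorem 5.

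## A Notations for the proofs

The rewards of each arm are drawn in advance and revealed in order. Let $\mathcal F_t$ be generated by all these rewards, the history before round $t$, the criterion $\rho_t$, and the membership of $t$ in the group considered. The weights drawn in round $t$ are independent of $\mathcal F_t$. Criteria and their dependence on the past are assumed measurable.

Let $V_j=w_1+\dots+w_j$ and $V_0=0$. Then $V_1<\dots<V_n$ are uniform order statistics, and the S-NPTS forecast is

$$G(z)=V_{\lfloor n\,s_{3\eta_n}(\hat F(z))\rfloor},\qquad z<B.\tag{5}$$

We write the ordered samples of $\nu$ as $\nu^{-1}(U_i)$, where $U_1<\dots<U_n$ are uniform order statistics. Then $n\hat F(z)=\#\{i:U_i\le\nu(z)\}$.

Let $\mathrm{kl}$ be the Bernoulli divergence. We use three elementary facts.

- **(A1)** $q\ge s_\eta(p)$ if and only if $\varphi(q)\ge\varphi(p)-\eta$. Also $s_\eta\circ s_{\eta'}=s_{\eta+\eta'}$.
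- **(A2)** $\mathrm{kl}(p,q)\ge-2\log\cos(\varphi(p)-\varphi(q))\ge(\varphi(p)-\varphi(q))^2$. The first inequality is Jensen's, since the cosine equals $\sqrt{pq}+\sqrt{(1-p)(1-q)}$.
- **(A3)** $|\varphi(p)-\varphi(q)|\le\varphi(|p-q|)$. Indeed $\sin^2a-\sin^2a'=\sin(a-a')\sin(a+a')\ge\sin^2(a-a')$ for $0\le a'\le a\le\pi/2$.

For $\eta=\eta_n$ we have $\omega_n=n(n+1)^{-5}$, and Theorem 5 gives

$$\mathbb P\big(\Lambda_{2\eta_n}(U)>x\big)\le3(n+1)^{-9/2}e^{-(1-\omega_n)x},\qquad x\ge0.\tag{6}$$

## B Proof of Theorem 2: analysis of S-NPTS

### B.1 Upper bound on the Post-Convergence term

Let $n_\varepsilon\le C\varepsilon^{-2}\log^2(2/\varepsilon)$ be an integer such that $\varepsilon_n\le\varepsilon$ for all $n\ge n_\varepsilon$. Set

$$n_0=\max\{n_\varepsilon,\ \lceil\log m/\kappa\rceil+1\}.$$

If $t\in S\setminus P$ and $A_t=k$, then $\rho_t(G_{k,t})\ge c^\star_t$ by (3). Split these rounds according to $n=N_k(t-1)$. Each value of $n$ occurs at most once among them.

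- At most $n_0$ rounds have $n<n_0$.
- The rounds with $n\ge n_0$ for which $\mathcal E_n$ fails number at most $\sum_{n\ge1}(n+1)^{-4}\le1$ in expectation.
- If $t\in S$, $n\ge n_0$ and $\mathcal E_n$ holds, Lemma 1 gives $\mathbb P(\rho_t(G_{k,t})\ge c_t^\star\mid\mathcal F_t)\le e^{-(n-1)\kappa}\le1/m$. Since $|S|\le m$, these rounds contribute at most 1.

The total is at most $n_0+2$, which is the claimed bound.

### B.2 Upper bound on the Pre-Convergence term

We use the comparison of Agrawal and Goyal (2013). Fix $t$, and let $k$ be the first arm with $\rho_t(\nu_k)=c_t^\star$. Given $\mathcal F_t$, the events

$$D=\{\rho_t(G_{j,t})<c_t^\star\text{ for all }j\ne k\},\qquad O=\{G_{k,t}\succeq\nu_k\}$$

are independent. The conditional probability of $O$ is $p=p_{k,N_k(t-1)}$, where $p_{k,n}$ is the quantity of Lemma 2 for arm $k$.

By monotonicity, $\{t\in P\}\subset D\setminus O$ and $D\cap O\subset\{A_t=k\}$. Hence

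$$\mathbb P(t\in P\mid\mathcal F_t)\le(1-p)\,\mathbb P(D\mid\mathcal F_t)\le(1/p-1)\,\mathbb P(A_t=k\mid\mathcal F_t).$$

Each choice of an arm increases its count. Summing over $t$ and using Lemma 2,

$$\mathbb E|P|\le\sum_{k}\sum_{n\ge0}\mathbb E[1/p_{k,n}-1]\le K.\qquad∎$$

## C Proof of Theorem 3: analysis of A-NPTS

Write $\ell=\log T$. Constants in this appendix may depend on the instance and on the parameters $\kappa_k,\tau$ chosen below. All gaps are at most 1, so the initialization costs $O(\sqrt\ell)$.

**S-NPTS rounds.** Let $k$ be suboptimal for at least one type. Let $Z_k$ count the S-NPTS rounds in which $k$ is chosen by such a type. Fix $\kappa_k>0$ strictly below $\mathcal K^\rho_{\inf}(\nu_k,c_\rho^\star)$ for all these types. By Lemma 3, some $\varepsilon>0$ gives $\mathcal K_\varepsilon^\rho(\nu_k,c_\rho^\star)\ge\kappa_k$ for all of them. Define $n_0=\ell/\kappa_k+O(1)$ as in B.1, with $m=T$. For large $T$ we have $n_0\le L$.

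Appendix B applies unchanged to the S-NPTS rounds. It uses only that their weights are fresh and that each choice increases a count. So the rounds counted by $Z_k$ with $N_k(t-1)\ge n_0$ number at most $K+2$ in expectation. Each of the others triggers $b$ purchases, so there are at most $n_0/b+1$ of them. Therefore

$$\mathbb EZ_k\le n_0/b+K+3=O(\sqrt\ell).$$

If $\Delta_k>0$, every S-NPTS choice of $k$ is counted by $Z_k$. The expected number of purchases of $k$ is then at most

$$b\,\mathbb EZ_k\le\ell/\kappa_k+O(\sqrt\ell).\tag{7}$$

**Purchases.** There are at most $K(L+b)$ purchases, and each lasts at most $b+1$ rounds. They occupy $O(\ell^{5/2})$ rounds in total. Events of probability $\ell^{O(1)}e^{-\Omega(\sqrt\ell)}$ thus contribute $o(1)$ to their regret.

Fix $\tau>0$ with $5\tau$ smaller than every positive gap $\Delta_j^\rho$. Let $\hat\nu_{j,n}$ be the empirical law of the first $n$ samples of arm $j$. Consider the event

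$$|\rho(\hat\nu_{j,n})-\rho(\nu_j)|\le\tau\qquad\text{for all }j,\ \rho\in\Theta,\ n\ge b.$$

It fails with probability $e^{-\Omega(\sqrt\ell)}$, by weak continuity and the DKW inequality $\mathbb P(\|\hat\nu_{j,n}-\nu_j\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990). On this event, three things hold at step $i$ of a purchase of arm $k$.

- A user who declines $k$ picks her empirically best arm. Its gap is at most $2\tau$, hence zero.
- A user who accepts has gap at most $i/b+2\tau$.
- A type attaining $\Delta_k$ accepts if $i/b>\Delta_k+2\tau$.

At least $\lfloor\tau b\rfloor$ steps satisfy $\Delta_k+2\tau<i/b\le\Delta_k+3\tau$. A purchase can pass them all only if that type is absent from all of them, which has probability $e^{-\Omega(\sqrt\ell)}$.

By a union bound, outside a negligible event every purchase of $k$ costs at most $\Delta_k+5\tau$. If $\Delta_k=0$, the choice of $\tau$ makes this cost zero. With (7),

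$$\mathcal R(T)\le\sum_{k:\Delta_k>0}(\Delta_k+5\tau)\frac{\ell}{\kappa_k}+O(\sqrt\ell).$$

Let $T\to\infty$, then $\tau\to0$ and $\kappa_k\uparrow\mathcal K_k$. ∎

## D Lower bounds and properties of $\mathcal K_{\inf}$

### D.1 Proof of Theorem 1

Fix $k$ with $\Delta_k>0$, a type $\rho$ of probability $\pi$, and $G$ with $\rho(G)>c_\rho^\star$. Let $\mathbb P'$ refer to the model in which $G$ replaces $\nu_k$. Let $E$ be the event that at least $\pi T/2$ rounds have $\rho_t=\rho$ and $A_t\ne k$.

Since $\mathbb E N_k(T)=o(T)$, we have $\mathbb P(E)\to1$. Under $\mathbb P'$ each such round costs at least $\rho(G)-c_\rho^\star$, so $\mathbb P'(E)=o(T^{\beta-1})$. The chain rule and data processing (Garivier et al., 2019, inequality (6)) give

$$\mathbb E N_k(T)\,\mathrm{KL}(\nu_k,G)\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ge(1-o(1))(1-\beta)\log T-\log2.$$

Let $\beta\to0$ and optimize over $G$ and $\rho$. Finally, each choice of $k$ costs at least $\Delta_k$. ∎

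### D.2 Regular criteria

**Lemma 3.** If $\rho$ is regular and $\rho(\nu)<c$, then $\mathcal K^\rho_\varepsilon(\nu,c)\uparrow\mathcal K^\rho_{\inf}(\nu,c)>0$ as $\varepsilon\downarrow0$. Every mixture of CVaRs with levels in $(0,1]$ is regular.

*Proof.* Call the limit $I$. Clearly $I\le\mathcal K^\rho_{\inf}(\nu,c)$, so we may assume $I<\infty$. The set $\mathcal P$ is weakly compact and KL is jointly lower semicontinuous. Hence some $G$ has $\rho(G)\ge c$ and $\mathrm{KL}(\nu,G)\le I$. Since $G\ne\nu$, we get $I>0$.

If $\rho(G)>c$ we are done. Otherwise, note that $\nu$ has mass below $c$, because $\rho(\nu)<c=\rho(\delta_c)$. So does $G$, since $\nu\ll G$. Then $G_r=(1-r)G+r\delta_1$ satisfies $\rho(G_r)>c$ and $\mathrm{KL}(\nu,G_r)\le I-\log(1-r)$. Let $r\to0$.

For a mixture, property 1 of Definition 2 follows from (1). Property 2 follows from (4) and dominated convergence. For property 3, let $a=\min\operatorname{supp}G<\rho(G)$. A set of levels of positive weight has $\mathrm{CVaR}_\alpha(G)>a$. For these levels, (4) shows that $\{z<1:0<G(z)<\alpha\}$ has positive length. Replacing $G(z)$ by $(1-r)G(z)$ therefore increases (4) strictly. ∎

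### D.3 Proof of Theorem 4

**The instance.** Mixtures of CVaRs commute with increasing affine maps, so we work on $\mathcal X=[-J,2]$, where $J$ is a large integer. Set

$$\gamma=4^{-J},\qquad h=\gamma\sqrt J/20.$$

Then $\log(1/h)\le2J$ and $\gamma^{-2}=J/(400h^2)$.

Let $Z\in\{0,\dots,J\}$ satisfy $\mathbb P(Z\ge j)=4^{-j}$ for $0\le j\le J$. Arm 1 is $\delta_0$. Arm 2 has the law $\nu$ of $X$, where $X=2$ if $Z=0$ and $X=-Z$ otherwise. Note that $\mathbb EX\ge1$.

For $j=2,\dots,J$ let $\alpha_j=2\cdot4^{-j}$ and $y_j=1-j$, and define

$$\rho_j=\alpha_j\mathrm{CVaR}_{\alpha_j}+b_j\mathrm{CVaR}_1,\qquad u_j(x)=\alpha_jy_j-(y_j-x)^++b_jx.$$

By (1), $\rho_j(G)\ge\mathbb E_Gu_j$, with equality when $y_j$ is an $\alpha_j$-quantile of $G$. This is the case for $\nu$, since $\mathbb P(X<y_j)=4^{-j}$ and $\mathbb P(X\le y_j)=4^{1-j}$.

Choose $b_j$ so that $\rho_j(\nu)=-\gamma2^{-j}$, that is,

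$$b_j\,\mathbb EX=2(j-1)4^{-j}+\sum_{i=j}^J4^{-i}-\gamma2^{-j}.$$

Then $0<b_j\le2j4^{-j}$. Finally let $\rho_0=\sum_{j=2}^J2^j\rho_j$. In this proof, subscripts of $\rho$ denote types. Each of these criteria vanishes at $\delta_0$ and is a positive multiple of a mixture of CVaRs. The multiple does not affect choices or Hellinger gaps.

*Fact 1. Whatever the forecasts, if type 0 would choose arm 1, then so would some type $j\ge2$.*

This holds because $\rho_0$ is a positive combination of the $\rho_j$.

*Fact 2. $h^{\rho_0}(\nu,0)\ge h$.*

Let $H(\nu,G)\le h$. For every set $A$ we have $|\sqrt{G(A)}-\sqrt{\nu(A)}|\le h\le0.4\cdot2^{-J}$. So each $y_j$ is still an $\alpha_j$-quantile of $G$, and $\rho_0(G)=\mathbb E_Gu$ with $u=\sum_j2^ju_j$.

We have $\sum_j2^jb_j\le3$, $\sum_j2^j\alpha_j|y_j|\le2$ and $\sum_j2^j(y_j-X)^+\le4\cdot2^Z$. Hence $u\le6$ on $\mathcal X$ and $|u(X)|\le9\cdot2^Z$. It follows that $\mathbb E_\nu u^2\le81(J+1)$.

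Write $dG-d\nu=(\sqrt{dG}-\sqrt{d\nu})^2+2\sqrt{d\nu}\,(\sqrt{dG}-\sqrt{d\nu})$. By Cauchy–Schwarz, for large $J$,

$$\rho_0(G)\le-(J-1)\gamma+6h^2+18h\sqrt{J+1}<0.$$

*Fact 3. Let $\nu^j$ be obtained from $\nu$ by moving mass $2\gamma2^{-j}$ from $-j$ to $1-j$. Then $\chi^2(\nu,\nu^j)\le10\gamma^2$. In the model $(\delta_0,\nu^j)$, arm 1 has Hellinger gap at least $h^{2/3}$ for type $j$.*

The two atoms have $\nu^j$-masses at least $4^{-j}/2$ and $3\cdot4^{-j}$, which gives the first claim. Since $u_j(1-j)-u_j(-j)\ge1$, we have $\rho_j(\nu^j)\ge\gamma2^{-j}$.

Now let $\rho_j(G)\ge\gamma2^{-j}$ and $r=G((0,2])$, so that $H^2(\delta_0,G)\ge r$. If $r\le1/2$, then $\mathrm{CVaR}_{\alpha_j}(G)\le0$. This gives $\gamma2^{-j}\le2rb_j$, hence $r\ge\gamma2^j/(4j)\ge\gamma/2$. In all cases $H(\delta_0,G)\ge\sqrt{\gamma/2}\ge h^{2/3}$.

**Change of distribution.** Let the users be i.i.d., with the same law in all models, and fix an integer $n\ge1$. Let $E_{t,j}$ be the event that $N_2(t-1)\le n$ and that types 0 and $j$ would both choose arm 1 in round $t$. Suppose that, under $\nu$,

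$$\mathbb E N_2(T)\le n/4,\qquad\mathbb E\,\#\{t\le T:\text{type 0 would choose arm 2}\}\le T/4.\tag{8}$$

Markov's inequality and Fact 1 give $\sum_j\sum_t\mathbb P_\nu(E_{t,j})\ge T/2$. So some $j$ has $\sum_t\mathbb P_\nu(E_{t,j})\ge T/(2J)$.

The event $E_{t,j}$ involves only the first $n$ rewards of arm 2. Cauchy–Schwarz therefore gives $\mathbb P_\nu(E_{t,j})^2\le(1+10\gamma^2)^n\,\mathbb P_{\nu^j}(E_{t,j})$. By convexity,

$$\sum_{t\le T}\mathbb P_{\nu^j}(E_{t,j})\ge\frac{T}{4J^2}\,e^{-10\gamma^2n}.\tag{9}$$

**Part (a).** Let all users have type 0, and take $n=\lfloor\log T/(40\gamma^2)\rfloor\le T$. Suppose $\mathbb E_\nu N_2(T)\le n/4$. Then (8) holds, and the right side of (9) is at least $T^{3/4}/(4J^2)>\sqrt T$.

In the model $(\delta_0,\nu^j)$, replace the user by one of type $j$ whenever $E_{t,j}$ holds. This is allowed, since the forecasts are determined by the past. The new user makes the same choice, so the history is unchanged. By Fact 3, each replacement is a mistake with Hellinger gap at least $h^{2/3}$. This contradicts $\overline M_T(h^{2/3})\le\sqrt T$.

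Hence $\mathbb E_\nu N_2(T)>n/4\ge c\log T\log(1/h)/h^2$.

**Part (b).** Give each type $j\ge2$ probability $\gamma^{-1.9}/T$. Type 0 gets the rest, which is at least $1/2$. Take $n=\lfloor J/(100\gamma^2)\rfloor\le T$, and suppose $\mathbb E_\nu M_T(h)\le n/8$.

By Fact 2, $\mathbb E_\nu N_2(T)\le n/8+J\gamma^{-1.9}\le n/4$. The current type is independent of the current forecasts, so type 0 would choose arm 2 in at most $n/4$ rounds on average. Thus (8) holds. By (9), Fact 3 and the same independence,

$$\mathbb E_{\nu^j}M_T(h^{2/3})\ge\frac{\gamma^{-1.9}e^{-J/10}}{4J^2}\ge\frac{\gamma^{-1.8}}{4J^2}>h^{-3/2}.$$

This is a contradiction. Hence $\mathbb E_\nu M_T(h)>n/8\ge c\log^2(1/h)/h^2$. ∎

**Remark 2.** The order in (a) is attained by publishing $s_\eta\circ\hat F$ with $\eta^2=3\log T/n$, and $\delta_B$ when $n=0$. By Lemma 4(i) below and its mirror image, with probability at least $1-2K/T$ all forecasts satisfy $\nu_k\preceq G_{k,t}\preceq s_{2\eta}\circ\nu_k$. A choice with Hellinger gap at least $h$ then requires $H(\nu_k,s_{2\eta}\circ\nu_k)\ge h$. Lemma 5 gives $\mathbb EM_T(h)\le CK\log T\log(2/h)/h^2$.

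## E Auxiliary results

### E.1 Two basic estimates

**Lemma 4.** Each of the following events has probability at least $1-ne^{-n\eta^2}$.

(i) $\varphi(U_j)\le\varphi((j-1)/n)+\eta$ for all $j\le n$, where the $U_j$ are uniform order statistics.

(ii) $\Gamma_i/\Gamma_n\ge s_\eta(i/n)$ for all $i\le n$, where the $\Gamma_i$ are partial sums of i.i.d. standard exponential variables.

*Proof.* For (i), let $y\ge(j-1)/n$. Chernoff's bound gives

$$\mathbb P(U_j>y)=\mathbb P(\mathrm{Bin}(n,y)\le j-1)\le e^{-n\,\mathrm{kl}((j-1)/n,\,y)}.$$

For (ii), let $0<y<p=i/n<1$ and $a=(p-y)/(y(1-y))$. Apply Markov's inequality to $\exp\{a(y\Gamma_n-\Gamma_i)\}$:

$$\mathbb P(\Gamma_i/\Gamma_n<y)\le(1+a(1-y))^{-i}(1-ay)^{-(n-i)}=e^{-n\,\mathrm{kl}(p,y)}.$$

In both cases, conclude with (A2) and a union bound. ∎

The next lemma is a version of the shading estimate of Guo et al. (2019, 2021). Here $s_\gamma\circ\nu$ has cdf $s_\gamma(\nu(z))$ for $z<B$, and its remaining mass is at $B$.

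**Lemma 5.** For $0<\gamma\le1$ and every $\nu$, $H^2(\nu,s_\gamma\circ\nu)\le4\gamma^2\log(2/\gamma)$.

*Proof.* Let $\mathcal U'$ have cdf $s_\gamma$ on $[0,1]$ and an atom of mass $\sin^2\gamma$ at an extra point. The map $\nu^{-1}$, extended by sending that point to $B$, carries $(\mathcal U,\mathcal U')$ to $(\nu,s_\gamma\circ\nu)$. It thus suffices to bound $H^2(\mathcal U,\mathcal U')$.

In the variable $a=\varphi(u)$, the densities are $\sin2a$ on $[0,\pi/2]$ and $\sin2(a-\gamma)$ on $[\gamma,\pi/2]$. Use $(\sqrt f-\sqrt g)^2\le(f-g)^2/(f+g)$ and substitute $\psi=2a-\gamma$:

$$H^2\le2\sin^2\gamma+\frac{\sin^2\gamma}{\cos\gamma}\int_\gamma^{\pi-\gamma}\frac{\cos^2\psi}{\sin\psi}\,d\psi=\frac{2\sin^2\gamma}{\cos\gamma}\log\cot\frac\gamma2\le4\gamma^2\log\frac2\gamma.\qquad∎$$

### E.2 Proof of Theorem 5

The function $\Lambda_\eta$ is upper semicontinuous, hence measurable. Indeed, mixing $F$ with a little of the uniform law on $[0,u_1]$ makes all the constraints strict.

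**Step 1: $\mathbb P(\Lambda_\eta(U)>x)\le e\sqrt n\,e^{-(1-\omega)x}$.**

Let $E=\{\Lambda_\eta>x\}$, and assume $\mathbb P(E)>0$. The conditional law $Q=\mathbb P(\cdot\mid E)$ has density $q=n!\,\mathbf 1_E/\mathbb P(E)$ on the ordered simplex.

Let $q_i$ be the conditional density of $U_i$ given $U_1,\dots,U_{i-1}$ under $Q$. Put $\bar Q_i(u)=\int_u^1q_i$ and $U_0=0$. Define the random hazard

$$\lambda(u)=\frac{q_i(u)}{\bar Q_i(u)}\ \text{ for }U_{i-1}<u\le U_i,\qquad\lambda(u)=0\ \text{ for }u>U_n,$$

and let $\Gamma_i=\int_0^{U_i}\lambda$. Then $\Gamma_i-\Gamma_{i-1}=-\log\bar Q_i(U_i)$. Under $Q$ these increments are i.i.d. standard exponential, and

$$q(U)=\prod_iq_i(U_i)=e^{-\Gamma_n}\prod_i\lambda(U_i).\tag{10}$$

For any measurable $g\ge0$, conditioning on $U_1,\dots,U_{i-1}$ and using Fubini's theorem gives

$$\mathbb E_Q\int_{U_{i-1}}^{U_i}g(\lambda)\lambda\,du=\mathbb E_Q\int g(q_i/\bar Q_i)\,q_i\,du=\mathbb E_Q\,g(\lambda(U_i)).$$

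Apply this to the positive and negative parts of $\log$. The negative part is integrable because $\lambda\log\lambda\ge-1/e$. With (10),

$$\mathbb E_Q\int_0^1\lambda\log\lambda=\mathbb E_Q[\log q(U)+\Gamma_n]=\log\frac{n!}{\mathbb P(E)}+n.$$

Let $F$ be the random distribution with density $\lambda/\Gamma_n$. Then $\int\lambda\log\lambda=\Gamma_n\mathrm{KL}(F,\mathcal U)+\Gamma_n\log\Gamma_n$. Jensen's inequality gives $\mathbb E_Q[\Gamma_n\log\Gamma_n]\ge n\log n$. Since $n!\le e\sqrt n\,(n/e)^n$,

$$\mathbb E_Q[\Gamma_n\mathrm{KL}(F,\mathcal U)]\le\log\frac{e\sqrt n}{\mathbb P(E)}.\tag{11}$$

On the other hand, $F(U_i)=\Gamma_i/\Gamma_n$. On the event of Lemma 4(ii), $F$ is therefore feasible for $\Lambda_\eta(U)$, and so $\mathrm{KL}(F,\mathcal U)>x/n$. That event depends only on the ratios $\Gamma_i/\Gamma_n$, which are independent of $\Gamma_n$. Hence the left side of (11) is at least $(1-\omega)x$. This proves Step 1.

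**Step 2: $\Lambda_{2\eta}\le(\Lambda_\eta-n\eta^2)^+$.**

Let $F$ be feasible for $\Lambda_\eta$, with density $f$ and $D=\mathrm{KL}(F,\mathcal U)<\infty$. Let $F_r$ have density $f_r=(1-r)f+r$. By continuity, some $r\in[0,1]$ gives $\mathrm{KL}(F_r,\mathcal U)=(D-\eta^2)^+$.

Since $(f-f_r)\log f_r=r(f-1)\log f_r\ge0$, we have

$$\mathrm{KL}(F,F_r)=D-\int f\log f_r\le D-\int f_r\log f_r\le\eta^2.$$

By data processing and (A2), $|\varphi(F(u))-\varphi(F_r(u))|\le\eta$ for all $u$. So $F_r$ is feasible for $\Lambda_{2\eta}$, which proves Step 2.

For $x\ge0$, Step 2 shows that $\Lambda_{2\eta}>x$ implies $\Lambda_\eta>x+n\eta^2$. Step 1 concludes. ∎

### E.3 Proof of Lemma 1

Write $\eta=\eta_n$, and let

$$\mathcal E_n=\{\hat F(z)\ge s_\eta(\nu(z))\text{ for all }z<B\}.$$

If $\hat F(z)=(j-1)/n$ with $j\le n$, then $\nu(z)<U_j$. So $\mathcal E_n$ contains the event of Lemma 4(i), and has probability at least $1-\omega_n$.

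Let $\nu'=s_{7\eta}\circ\nu$. If $7\eta\le1$, Lemma 5 gives $H^2(\nu,\nu')\le490\log^2(n+1)/n\le\varepsilon_n^2$. If $7\eta>1$, then $\varepsilon_n^2\ge2$. In both cases $H(\nu,\nu')\le\varepsilon_n$.

Work on $\mathcal E_n$, and let $F$ be feasible for $\Lambda_{2\eta}(V)$, with finite divergence. Fix $z<B$ and put $j=\lfloor n\,s_{3\eta}(\hat F(z))\rfloor$. By (A3) and $\varphi(1/n)\le\eta$,

$$j/n\ge s_{4\eta}(\hat F(z))\ge s_{5\eta}(\nu(z)).$$

By (5), it follows that

$$F(G(z))=F(V_j)\ge s_{2\eta}(j/n)\ge\nu'(z).$$

Let $G'$ be the right-continuous version of $z\mapsto\min\{u\in[0,1]:F(u)=\nu'(z)\}$, with its remaining mass at $B$. The last display gives $G'\succeq G$. Since $F$ is continuous, $F\circ G'=\nu'$ below $B$. So the quantile function of $G'$ carries $(F,\mathcal U)$ to $(\nu',G')$, and

$$\mathrm{KL}(\nu',G')\le\mathrm{KL}(F,\mathcal U).$$

Put $\kappa=\mathcal K^\rho_{\varepsilon_n}(\nu,c)$, and assume $\kappa>0$. If $\rho(G)\ge c$, then $\rho(G')\ge c$, so $\mathrm{KL}(F,\mathcal U)\ge\kappa$. As $F$ was arbitrary, $\Lambda_{2\eta}(V)\ge n\kappa$. By (6), this has probability at most $e^{-(1-\omega_n)n\kappa}\le e^{-(n-1)\kappa}$. ∎

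### E.4 Proof of Lemma 2

For $1\le n\le64$ we have $3\eta_n\ge\pi/2$. So $G=\delta_B$ and $p_n=1$ for all $n\le64$.

Let $n\ge65$. Write $\eta=\eta_n$, $\omega=\omega_n$ and $j_i=\lfloor n\,s_{3\eta}(i/n)\rfloor$. If $\hat F(z)=i/n$ with $i\ge1$, then $\nu(z)\ge U_i$. By (5),

$$p_n\ge p:=\mathbb P_w(V_{j_i}\le U_i\text{ for all }i).$$

**A sharp tail bound.** Fix $U$, and let $F$ be feasible for $\Lambda=\Lambda_{2\eta}(U)$. Replace $V$ by the order statistics $F^{-1}(W_j)$ of a sample from $F$, where $W$ is a vector of uniform order statistics. On the event of Lemma 4(i) for $W$, every $i$ with $j_i\ge1$ satisfies

$$\varphi(W_{j_i})\le\varphi(j_i/n)+\eta\le\varphi(i/n)-2\eta\le\varphi(F(U_i)),$$

that is, $F^{-1}(W_{j_i})\le U_i$. So the event defining $p$ has probability $p'\ge1-\omega$ under $F^{\otimes n}$. Data processing gives

$$n\,\mathrm{KL}(F,\mathcal U)\ge\mathrm{kl}(p',p)\ge(1-\omega)\log(1/p)-\log2.$$

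Take the infimum over $F$. We get $\Lambda\ge(1-\omega)\log(1/p)-\log2$. By Pinsker's inequality, we also get $p\ge1-\omega$ when $\Lambda=0$. Hence (6) yields

$$\mathbb P(1/p>y)\le6n^{-9/2}\,y^{-1+2\omega}\qquad\text{for }y\ge1/(1-\omega).\tag{12}$$

**A crude tail bound.** We have $j_i\le i-1$. Require the $(i-1)$-th of the unsorted uniform variables behind $V$ to be at most $U_i$, for $i=2,\dots,n$. This implies $V_{i-1}\le U_i$ for all $i$, so $p\ge\prod_{i=2}^nU_i$.

By Rényi's representation, $-\log U_i=\sum_{j=i}^n\xi_j/j$ with i.i.d. standard exponential $\xi_j$. Thus $\log(1/p)\le\sum_j(1-1/j)\xi_j$, and

$$\mathbb E\,p^{-(1+1/n)}\le\prod_{j=1}^n\frac1{1-(1+1/n)(1-1/j)}\le n^{2n}.\tag{13}$$

**Conclusion.** Let $Y=n^{3n^2}$, so that $Y^{2\omega}\le1.01$. Use (12) below $Y$, and Markov's inequality with (13) above $Y$:

$$\mathbb E[1/p-1]=\int_1^\infty\mathbb P(1/p>y)\,dy\le\frac\omega{1-\omega}+6n^{-9/2}Y^{2\omega}\log Y+n^{2n+1}Y^{-1/n}\le\frac{19\log n}{n^{5/2}}.$$

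The sum of these bounds over $n\ge65$ is at most $19\int_{64}^\infty x^{-5/2}\log x\,dx<1$. ∎
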